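# Moments and upper large deviations of spectral determinants of matrix-valued random Schrödinger operators: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov, Le Doussal and Ossipov used a saddle point argument to find the large-$N$ growth rate $\Sigma_q$ of the moments of $|\det(\mathcal H-E)|$, where $\mathcal H$ has a Gaussian $N\times N$ matrix potential. We prove their formula for all $q\ge0$, and their rate function in the upper tail, for $E$ below the spectrum of the operator without disorder. The proof covers lattices of any dimension and the Hessian of the continuum elastic string, with the limits of large $N$ and large volume taken in either order. It uses an exact duality, the arithmetic-geometric mean inequality and a second moment bound. For $-1<q<0$ we show that the proposed saddle point is not always dominant. In that range we prove, on a fixed lattice, a variational formula which reduces to theirs if the optimum is spatially constant, a property we leave open.

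## 1 Introduction

Schrödinger operators with a random $N\times N$ matrix potential describe disordered wires with $N$ channels. They are also the Hessians of elastic manifolds in a random medium, where the mean modulus of the determinant counts equilibria [2, 3, 4]. We consider the two operators studied by Fyodorov, Le Doussal and Ossipov [1], in units where the disorder strength is $J=1$.

- *The discrete operator.* On the periodic lattice with $M=L^d$ sites,
$$\mathcal H=K+\xi+\mu,\qquad K=A\otimes I_N+\bigoplus_x H_x,\qquad A=-t\Delta,\qquad t,\mu>0 .$$
The $H_x$ are GOE matrices with density $\propto e^{-N\operatorname{tr}H^2/4}$, the $\xi_x$ are centred Gaussians of variance $c/N$, and all are independent. A vector $v\in\mathbb C^M$ acts as the potential $\bigoplus_x v_xI_N$, and a number stands for a constant vector. The Hessian has $c=1$.

- *The continuum operator* in $d=1$. This is the limit $a\to0$ of the lattice with mesh $a$ and $M=L/a$ sites, in which $A$ is divided by $a^2$ and $H_x,\xi_x$ by $\sqrt a$.

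The discrete model has $a=1$. In both cases let $V=L^d$, let $\epsilon_k\ge0$ be the eigenvalues of $A$, and write $\int_k=V^{-1}\sum_k$. With $\nu=\mu-E$, the objects of interest are
$$D(v)=\frac{|\det(K+v)|}{\det(A+\mu)^N},\qquad \tilde Y_q=\mathbb E\,D(\nu+\xi)^q,\qquad \mathsf e=\frac1{NV}\log D(\nu+\xi).$$

We let $N\to\infty$ while $L$ stays fixed or tends to infinity, and while $a\to0$ in the continuum case. No relation between these parameters is imposed, so the limits may be taken in any order. In limiting formulas $\int_k$ denotes the limiting sum or integral.

For $w=p+iy$ with $y\ge0$ put
$$\theta=\int_k\frac1{|\epsilon_k+w|^2},\qquad r=\int_k\frac{\epsilon_k+p}{|\epsilon_k+w|^2},\qquad \ell=\int_k\log\frac{|\epsilon_k+w|}{\epsilon_k+\mu}.$$
For each real $u$ there is exactly one point $w_u$ such that
$$p+r=u,\qquad \theta\le1,\qquad y(1-\theta)=0. \tag{1}$$
Evaluating at this point, we define
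$$f(u)=\ell+\tfrac12(r^2-y^2).\tag{2}$$
Then $f'(u)=r$, which is continuous and $o(|u|)$ at infinity. Up to an additive constant, $f$ is the logarithmic potential of the density of states used in [1]. These elementary facts are proved in Appendix A.

**Theorem 1.** *Consider the discrete model with any $d$ and $c>0$, or the continuum model with $c=1$.*

*(a) Suppose that $\nu>0$ and $q\ge0$, or that $\nu$ is arbitrary and $0\le qc<2$. Then*
$$\frac1{NV}\log\tilde Y_q\longrightarrow\Sigma_q=\max_{u\in\mathbb R}\Big[qf(u)-\frac{(u-\nu)^2}{2c}\Big].\tag{3}$$
*The maximum is attained at every solution of $u-\nu=qcf'(u)$, subject to $u\ge\nu$ in the first case.*

*(b) If $\nu>0$, then $f$ is strictly increasing on $[\nu,\infty)$, and for every $u\ge\nu$*
$$\frac1{NV}\log\mathbb P\big(\mathsf e\ge f(u)\big)\longrightarrow-\frac{(u-\nu)^2}{2c}.$$
*Thus the rate function in the upper tail is $\Phi(\mathsf e)=(f^{-1}(\mathsf e)-\nu)^2/2c$.*

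These are the main formulas of [1], derived there for $c=1$ and $E=0$. Our $p$ is their $\mu_q$, and $y=0$ and $y>0$ are their simple and complex phases.

Reference [1] also allows $-1<q<0$, which corresponds to the lower tail. In this range our result is weaker. Section 4 shows that the explicit solution of [1] needs a correction there, and proves a variational formula on a fixed lattice. For $q<0$ we do not prove the assumption of [1] that the optimum is spatially constant, and we do not treat the continuum. The barrier-crossing estimate of [1] is a separate result and is not considered here.

The derivation in [1] averages over the $H_x$ by a self-averaging property, applies Laplace's method to $\xi$, and assumes that a constant saddle point dominates. For $q=1$ on a fixed lattice, Ben Arous, Bourgade and McKenna [5, 6] had made these steps rigorous. They use concentration, a Wegner estimate, the stability theory of the matrix Dyson equation and a convexity property of its solution. Exact finite-$N$ results in $d=1$ have appeared since [13], but to our knowledge they do not give the absolute moments of general order.

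The proof of Theorem 1 uses none of these tools. Even moments over the GOE are exactly equal to integrals in which $N$ is only an exponent. The arithmetic-geometric mean inequality bounds these integrals by Gaussian ones, for all profiles $\xi$ at once. The matching lower bound comes from the mean of the *signed* determinant, which is explicit for $c=1$.

The ingredients have precedents. The duality is due to Brézin and Hikami [7], and was applied to real symmetric band matrices by T. Shcherbina [8]. The determinant inequality is Carleman's; it was used on dual integrals by Disertori, Pinson and Spencer [9]. The leading term of our bound (6) is a value of the functional in the formula for Fuglede–Kadison determinants proposed by Speicher and proved by Kargin [10]. The mean signed determinant is the familiar Kac–Rice identity for the signed count of equilibria, and the curve $w_u$ is Biane's [11].

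Section 2 gives the bounds at finite $N$, Section 3 deduces Theorem 1, and Section 4 treats negative moments.

## 2 Any $N$ and any $d$: two exact bounds

We take $a=1$ until Section 2.4, and write $\langle\cdot\rangle$ for the average over $H=\bigoplus_x H_x$.

**2.1 Duality.** Let $\Omega=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix}$. The Hermitian $2n\times2n$ matrices $Q$ with $\Omega Q$ antisymmetric form a real space of dimension $n(2n-1)$. Let $Q_x$ be independent elements of this space with density $\propto e^{-N\operatorname{tr}Q^2/4}$. This is the GSE, with covariance
$$\mathbb E\,(\Omega Q_x)_{\alpha\beta}(\Omega Q_x)_{\rho\sigma}=\tfrac1N(\Omega_{\alpha\rho}\Omega_{\beta\sigma}-\Omega_{\alpha\sigma}\Omega_{\beta\rho}).$$
Put $Q=\bigoplus_xQ_x$, and tensor $M\times M$ matrices with $I_{2n}$ when they appear next to $Q$. Then for every $v\in\mathbb C^M$
$$\langle\det(K+v)^n\rangle=\mathbb E_Q\,P(A+v+iQ)^N,\tag{4}$$
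where $P(X)=\operatorname{Pf}((I_M\otimes\Omega)X)/\operatorname{Pf}(I_M\otimes\Omega)$ is a polynomial with $P(X)^2=\det X$.

To prove (4), attach a vector $\psi_{xj}$ of $2n$ Grassmann variables to each site $x$ and channel $j$. For symmetric $Y$, $\det Y^n$ is the Berezin integral of $\exp(\frac12\psi^T(Y\otimes\Omega)\psi)$. At each site, Gaussian averaging gives
$$\Big\langle e^{\frac12\sum_{jl}H_{jl}\psi_j^T\Omega\psi_l}\Big\rangle=e^{\frac1{4N}\sum_{jl}(\psi_j^T\Omega\psi_l)^2}=\mathbb E_Q\,e^{\frac i2\sum_j\psi_j^T\Omega Q\psi_j}.$$
Indeed, the last average has exponent $-\frac1{4N}\sum\Omega_{\alpha\rho}\Omega_{\beta\sigma}\psi_j^\alpha\psi_j^\beta\psi_l^\rho\psi_l^\sigma$, and exchanging the two middle variables changes its sign. Once $H$ is replaced by $Q$ the $N$ channels decouple, and each contributes the same Pfaffian. This is (4).

**2.2 Upper bound.** Fix $w=p+iy$ with $y>0$ and $\theta<1$, and set
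$$u=p+r,\qquad f_+=\ell+\tfrac12(r^2-\theta y^2),\qquad f_-=\ell+\tfrac12(r^2-y^2),\qquad \tau=\Big(\int_k|\epsilon_k+w|^{-1}\Big)^2 .$$
Define the $M\times M$ matrices
$$S=\big((A+p)^2+y^2\big)^{-1/2},\qquad \Theta_{xx'}=(S_{xx'})^2,\qquad \Gamma=\Theta(1+\Theta)^{-1}.$$
By translation invariance, the diagonal entries of $S^2$, $(A+p)S^2$ and $\Theta$ are $\theta$, $r$ and $\tau$. The matrix $\Theta$ is positive semidefinite by Schur's product theorem. Its entries are nonnegative and its row sums equal $\theta$. Hence
$$0\le\Theta\le\theta,\qquad 0\le\Gamma\le\gamma:=\frac{\theta}{1+\theta},\qquad \operatorname{tr}\Gamma\le\operatorname{tr}\Theta=M\tau,\tag{5}$$
and $\Gamma$ multiplies constant vectors by $\gamma$.

**Lemma.** *For even $n\ge2$, $0\le q\le n$ and every $h\in\mathbb R^M$,*
$$\log\langle D(u+h)^q\rangle\le qN\Big[Mf_++r\sum_xh_x+\tfrac12h\cdot\Gamma h\Big]+\frac{qnM\tau}{1-\theta}.\tag{6}$$

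*Proof.* By Jensen's inequality it suffices to take $q=n$. Put $s=r+\Gamma h$ and $b=(1-\Gamma)h$, so that $u+h-s=p+b$. The integrand in (4) is a polynomial times a Gaussian, so we may shift $Q_x\to Q_x+is_x$. Taking absolute values afterwards gives
$$\langle\det(K+u+h)^n\rangle\le e^{nN|s|^2/2}\;\mathbb E_Q\,|\det(A+p+b+iQ)|^{N/2}.$$

Let $X=S^{1/2}(A+p+b+iQ)S^{1/2}$. Applying $\log\lambda\le\lambda-1$ to the eigenvalues of $XX^*$, we get
$$2\log|\det X|\le\operatorname{tr}XX^*-2nM=2n\Big[-M\theta y^2+2r\sum_xb_x+b\cdot\Theta b\Big]+\sum_{xx'}\Theta_{xx'}\operatorname{tr}Q_xQ_{x'} .$$
There is no term linear in $Q$, because the Hermitian and anti-Hermitian parts of $X$ contribute separately to $\operatorname{tr}XX^*$.

The remaining integral is Gaussian:
$$\mathbb E_Q\,e^{\frac N4\sum\Theta_{xx'}\operatorname{tr}Q_xQ_{x'}}=\det(1-\Theta)^{-n(2n-1)/2}\le e^{n^2M\tau/(1-\theta)} .$$
Finally, $\det S^{-1}=e^{M\ell}\det(A+\mu)$, and our choice of $s$ gives
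$$\tfrac12|s|^2+r\sum_xb_x+\tfrac12b\cdot\Theta b=\tfrac12Mr^2+r\sum_xh_x+\tfrac12h\cdot\Gamma h .$$
Collecting the terms proves (6). ∎

Suppose now that $qc\gamma<1$. Put $h=\nu+\xi-u$ in (6), exponentiate and average over $\xi$. The Gaussian integral equals $\det(1-qc\Gamma)^{-1/2}$ times the exponential of the maximum of its exponent. The maximiser is unique, hence constant by translation invariance. Therefore
$$\frac1{NV}\log\tilde Y_q\le\max_{h\in\mathbb R}\Big[q\big(f_++rh+\tfrac\gamma2h^2\big)-\frac{(u+h-\nu)^2}{2c}\Big]+\frac\tau N\Big[\frac{qn}{1-\theta}+\frac{qc}{1-qc\gamma}\Big].\tag{7}$$

**2.3 Lower bound.** Take $c=1$. For $n=1$, each $Q_x$ is a scalar Gaussian $g_x$ of variance $1/N$, and $P=\det(A+v+ig)$. The complex variables $\xi_x+ig_x$ are independent and rotation invariant, so (4) gives
$$\mathbb E\det(K+\xi+v)=\det(A+v)^N.\tag{8}$$

Let $\bar\xi$ be the spatial mean of $\xi$, a Gaussian of variance $1/(NV)$. Take $v=w$ in (8) and shift the contour of each $\xi_x$ by $u-w=r-iy$:
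$$\det(A+w)^N=\mathbb E\Big[\det(K+u+\xi)\,e^{-NV(r-iy)\bar\xi-NV(r-iy)^2/2}\Big].$$
Taking absolute values gives the first of the following two bounds on $Z=D(u+\xi)e^{-NVr\bar\xi}$:
$$\mathbb EZ\ge e^{NVf_-},\qquad \mathbb EZ^2\le e^{2NVf_++5V\tau/(1-\theta)}.\tag{9}$$
The second follows from (6) with $q=n=2$ and $h=\xi$. The linear term cancels, and the $\xi$ integral equals $\det\big(\frac{1+\Theta}{1-\Theta}\big)^{1/2}\le e^{M\tau/(1-\theta)}$.

The Paley–Zygmund inequality $\mathbb P(Z\ge\frac12\mathbb EZ)\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$ now yields
$$\mathbb P\big(Z\ge\tfrac12e^{NVf_-}\big)\ge\tfrac14\exp\Big(-NV(1-\theta)y^2-\frac{5V\tau}{1-\theta}\Big).\tag{10}$$

**2.4 Arbitrary mesh in $d=1$.** At mesh $a$, apply the above to $\sqrt a\,(\mathcal H-E)$ at the point $\sqrt a\,w$. This leaves $D$ and $\theta$ unchanged. It multiplies $r,y,u,\nu,\xi$ by $\sqrt a$, and $\ell,f_\pm,\tau$ by $a$. Since $Ma=V$, the bounds (7), (9) and (10) hold as written for every $a$.

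## 3 Discrete and continuum model: the large $N$ limit

For fixed $w$ with $y>0$, the sums $\theta,r,\ell,\tau$ converge to their finite limiting values. When $a\to0$, their tails are controlled by $\epsilon_k\ge4tk^2/\pi^2$ for $|k|\le\pi/a$.

Given a real $u_0$, we apply Section 2 at $w=w_{u_0}+i\eta$ with $\eta>0$, where $\theta<1$. We first take the limit in $N,L,a$, and then let $\eta\downarrow0$. In this last step $\theta$ and $r$ tend to their values at $w_{u_0}$, and by (1)
$$u\to u_0,\qquad f_\pm\to f(u_0),\qquad (1-\theta)y^2\to0.\tag{11}$$

**3.1 Saddle point equation and upper bound on $\Sigma_q$.** Let $u_0$ solve $u_0-\nu=qcf'(u_0)$. A solution exists because $f'$ is continuous and $o(|u|)$. To use (7) we need $qc\gamma<1$ at $w_{u_0}$, that is,
$$(qc-1)\theta<1.\tag{12}$$
This is immediate if $qc<2$.

Suppose instead that $\nu>0$. Since $\epsilon_k\ge0$, we always have $r\ge p\theta$. Thus $r\le0$ forces $p\le0$ and $u\le0$, so $f'>0$ on $(0,\infty)$. In particular there is a solution $u_0\ge\nu$. At any such solution $(qc-1)r=p-\nu$, and
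$$(qc-1)\theta r=(p-\nu)\theta<p\theta\le r .$$
Dividing by $r>0$ gives (12) for every $q\ge0$.

In the limit (11), the concave quadratic in (7) is stationary at $h=0$. Hence
$$\limsup\frac1{NV}\log\tilde Y_q\le qf(u_0)-\frac{(u_0-\nu)^2}{2c}.\tag{13}$$

**3.2 Lower bound and determination of $\Sigma_q$.** We claim that for every real $u_0$ and every $\delta>0$,
$$\liminf\frac1{NV}\log\mathbb P\big(\mathsf e\ge f(u_0)-\delta\big)\ge-\frac{(u_0-\nu)^2}{2c}.\tag{14}$$

First let $c=1$ and fix a small $\beta>0$. By (11) we may choose $\eta$ so that, eventually, $|u-u_0|<\beta$, $|f_--f(u_0)|<\beta$, and the probability in (10) exceeds $e^{-NV\beta^2/6}$. On the other hand $\mathbb P(|\bar\xi|>\beta)\le2e^{-NV\beta^2/2}$. So, with probability at least $\frac12e^{-NV\beta^2/6}$,
$$|\bar\xi|\le\beta\quad\text{and}\quad\frac1{NV}\log D(u+\xi)\ge f(u_0)-C\beta,$$
where $C$ does not depend on $\beta$. On this event, the density of the law of $\nu+\xi$ with respect to that of $u+\xi$ is
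$$e^{-NV[(u-\nu)\bar\xi+(u-\nu)^2/2]}\ge e^{-NV(|u-\nu|+\beta)^2/2}.$$
Letting $\beta\to0$ proves (14).

For the discrete model with another value of $c$, start again from $c=1$, but replace $|\bar\xi|\le\beta$ by the stronger condition $|\xi|^2\le\beta^2M$. This fails with probability at most $2^{M/2}e^{-NM\beta^2/4}$, which is still negligible. When it holds, the density that changes both the mean and the variance is at least $c^{-M/2}e^{-NM(|u-\nu|+\beta)^2/2c}$. This proves (14) for all $c>0$.

Since $\tilde Y_q=\mathbb Ee^{qNV\mathsf e}$, (14) shows that $\liminf\frac1{NV}\log\tilde Y_q$ is at least the right-hand side of (13), for *every* real $u_0$. Together with (13), this proves Theorem 1(a).

**3.3 The rate function for $\mathsf e$.** Let $u\ge\nu>0$ and put $q=(u-\nu)/(cf'(u))\ge0$. Then $u$ solves the saddle point equation, so Markov's inequality and (13) give
$$\limsup\frac1{NV}\log\mathbb P\big(\mathsf e\ge f(u)\big)\le-\frac{(u-\nu)^2}{2c}.$$
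For the reverse inequality, apply (14) with $u_0>u$ and $\delta=f(u_0)-f(u)>0$, and let $u_0\downarrow u$. This completes the proof of Theorem 1. ∎

Appendix B extends the theorem to Dirichlet conditions in $d=1$. Appendix C shows that (3) can fail for $\nu<0$ and $qc>2$.

**3.4 Explicit solution for $d=1$.** Take the infinite continuum string with $t=c=1$, $E=0$ and $q\ge0$. At the saddle point $p=\mu+(q-1)r$ and
$$\Sigma_q=q\big[\ell-\tfrac12y^2-\tfrac12(q-1)r^2\big].$$
With $\alpha=\operatorname{Re}\sqrt w$ one has $\ell=\alpha-\sqrt\mu$, $r=\alpha/(2|w|)$ and $\theta=1/(4\alpha|w|)$. Let $\mu_b=(3-2q)2^{-4/3}$.

*Simple phase*, $\mu\ge\mu_b$. Here $y=0$ and $4\alpha^3\ge1$, and we recover the result of [1]:
$$\mu=\alpha^2-\frac{q-1}{2\alpha},\qquad \Sigma_q=q\Big[\alpha-\sqrt\mu-\frac{q-1}{8\alpha^2}\Big].$$

*Complex phase*, $0<\mu<\mu_b$. Here $\theta=1$, so $r=2\alpha^2$, $p=2\alpha^2-1/(4\alpha)$ and $y^2=\alpha-4\alpha^4$. This gives
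$$\mu=(4-2q)\alpha^2-\frac1{4\alpha},\qquad \Sigma_q=q\Big[\frac\alpha2+(4-2q)\alpha^4-\sqrt\mu\Big].$$

## 4 Negative moments on a fixed lattice

Let $F_N(v)=\langle\log D(v)\rangle/(NM)$ for $v\in\mathbb R^M$.

**Theorem 2.** *Fix the lattice, $c>0$, $\nu\in\mathbb R$ and $-1<q<0$. As $N\to\infty$,*
$$\frac1{NM}\log\tilde Y_q=\max_{\xi\in\mathbb R^M}\Big[qF_N(\nu+\xi)-\frac{|\xi|^2}{2cM}\Big]+o(1).\tag{15}$$
*The maximum over constant $\xi$ converges to the right-hand side of (3). Hence (3) holds for $d=0$, and it holds for $d\ge1$ whenever constant profiles are asymptotically optimal in (15).*

*Proof.* We use the Wegner estimate of [12, Theorem 2]. It states that for any real symmetric $B$, the mean number of eigenvalues of $B+\bigoplus_xH_x$ in an interval $I$ is at most $CNM|I|$, with an absolute constant $C$. Put
$$\mathcal L_\eta=\log D(v+i\eta),\qquad \mathcal N_\eta=\operatorname{tr}\frac{\eta^2}{(K+v)^2+\eta^2}.$$
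The estimate shows that $\langle\mathcal N_\eta\rangle$ and $\langle\mathcal L_\eta-\mathcal L_0\rangle$ are $O(N\eta)$, and that $F_N\ge-C$, uniformly in $v$. Since $\langle\mathcal L_\eta\rangle/(NM)$ is $\eta^{-1}$-Lipschitz in $v$, the $F_N$ are uniformly equicontinuous. They are locally bounded above, because $\langle\operatorname{tr}K^2\rangle=O(N)$.

We now prove that, uniformly in $v$,
$$\log\langle D(v)^q\rangle=qNMF_N(v)+o(N).\tag{16}$$
Jensen's inequality gives the lower bound.

For the upper bound, add $i/N$ to the diagonal entries one at a time. As a function of one diagonal entry, the determinant is almost surely a nonzero multiple of $g-\zeta$, where $g$ is a standard Gaussian independent of $\zeta\in\mathbb C$. Adding $i/N$ moves $\zeta$ by $(2N)^{-1/2}$. The function $\zeta\mapsto\log\mathbb E|g-\zeta|^q$ is uniformly continuous: it is continuous because $q>-1$, and it equals $q\log|\zeta|+o(1)$ at infinity. Each of the $NM$ steps therefore costs a factor $1+o(1)$, and
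$$\langle e^{q\mathcal L_0}\rangle\le e^{o(N)}\langle e^{q\mathcal L_{1/N}}\rangle .$$

Next take $\eta=N^{-1/3}$. Convexity of $x\mapsto-\log(1-x)$ gives
$$\frac12\log\frac{\lambda^2+\eta^2}{\lambda^2+N^{-2}}\le\frac{\eta^2}{\lambda^2+\eta^2}\,\log N ,$$
so $\mathcal L_{1/N}\ge G:=\mathcal L_\eta-\mathcal N_\eta\log N$. As a function of the standard Gaussians defining $H$, $G$ has Lipschitz constant $\Lambda=O(\eta^{-1}\log N)$. The Gaussian concentration inequality gives
$$\log\langle e^{qG}\rangle\le q\langle G\rangle+\tfrac12q^2\Lambda^2=q\langle\mathcal L_0\rangle+o(N).$$
This proves (16).

Now exponentiate (16) and average over $\xi$. Since $qF_N$ is bounded above, only a bounded set of $\xi$ contributes. On this set equicontinuity justifies Laplace's method, which gives (15).

Finally, the mean eigenvalue distribution of $K$ converges weakly to $\rho_K$ (Appendix A), with bounded densities and second moments. Hence $F_N\to f$ locally uniformly on constant vectors, which proves the second assertion. ∎

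**The proposed saddle point need not dominate.** Take $d=0$, $c=1$, $E=0$ and $-1<q<0$. For all $\mu\le2-q$, reference [1] uses the complex-phase saddle point $u=2\mu/(2-q)$. At $\mu=2-q$ this is $u=2$.

For small $h>0$ one has $f'(2+h)=1-\sqrt h+O(h)$. The function maximised in (3) therefore has derivative $|q|\sqrt h+O(h)>0$ at $u=2+h$, so $u=2$ is not a maximum. By Theorem 2 and continuity, the complex-phase formula of [1] underestimates $\Sigma_q$ for $\mu$ at or slightly below $2-q$.

## Appendix A. The function $f$

**Solution of (1).** On the closed set $R=\{w:\ y\ge0,\ \theta\le1\}$ let $m(w)=\int_k(\epsilon_k+w)^{-1}=r-iy\theta$. Then (1) says that $w\in R$ and $w+m(w)=u$. We have
$$m(w)-m(w')=-(w-w')\int_k\frac1{(\epsilon_k+w)(\epsilon_k+w')}.$$
By Cauchy–Schwarz the integral has modulus at most $1$. It equals $1$ only if $w'=\bar w$, which in $R$ means $w'=w$. So $m$ is continuous on $R$, and $w+m(w)$ is injective there.

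For $y>0$, $\theta$ is continuous in $w$ and decreases strictly to $0$ as $y$ grows. Hence $y(p)=\inf\{y>0:\theta(p+iy)<1\}$ is continuous in $p$. Along the curve $p+iy(p)$ we have $\theta\le1$ and $y(1-\theta)=0$. Thus $w+m=p+r$ is a real, continuous, injective function of $p$.

On the lattice, $|r|\le1$ on $R$. In the continuum, splitting the integral at $\epsilon_k=2|p|+1$ and using Cauchy–Schwarz on the lower part gives $|r|\le C(1+|p|)^{1/4}$. So $p\mapsto p+r$ is an increasing bijection of $\mathbb R$, and $r=o(|u|)$.

**The derivative.** Let $\chi(p)=\ell-y^2/2$ along the curve. The inequality $\log\lambda\le\lambda-1$ gives
$$\ell(w')-\ell(w)\le r(p'-p)+\tfrac\theta2\big[(p'-p)^2+y'^2-y^2\big].$$
Since $\theta\le1$ and $\theta y^2=y^2$, it follows that $\chi(p')-\chi(p)\le r(p'-p)+\frac12(p'-p)^2$. Exchanging the two points shows that $d\chi/dp=r$. The function $r=u-p$ is continuous and locally of bounded variation, so $df=r\,dp+r\,dr=r\,du$. Thus $f'=r$.

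**Relation to the density of states.** This paragraph is not needed for the proof of Theorem 1. On the lattice, the mean eigenvalue distribution of $K$ converges weakly to a measure $\rho_K$. Its transform $\sigma(z)=\int\rho_K(d\lambda)/(\lambda+z)$ solves Pastur's equation $\sigma=m(z-\sigma)$ for $\operatorname{Im}z>0$ [3, 6, 14].

Put $w=z-\sigma$. Then $\operatorname{Im}z=y(1-\theta)$ with $y>0$, so $w\in R$. The $z$-derivative of $\int_k\log(\epsilon_k+w)+\sigma^2/2$ is $\sigma(1-\sigma')+\sigma\sigma'=\sigma$. Comparing at infinity, this function equals $\int\log(\lambda+z)\rho_K(d\lambda)$. As $z\to u+i0$, every limit point of $w$ solves (1), so $w\to w_u$. Taking real parts,
$$f(u)=\int\log|\lambda+u|\,\rho_K(d\lambda)-\int_k\log(\epsilon_k+\mu).$$
This is the combination that appears in [1]. In the continuum its two terms diverge separately, and (2) is their finite difference.

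## Appendix B. Dirichlet conditions in $d=1$

The generalised Lyapunov exponent of [1] is defined through the Dirichlet determinant. We show that Theorem 1 holds for it when $L\to\infty$. Delete the site $0$ from the ring, and mark the resulting objects with a prime.

Identity (8) holds for any symmetric $A$, and $\det(A'+w)=a\,m(w)\det(A+w)$ by Cramer's rule. So the first bound in (9) changes only by the factor $|m(w)/m(\mu)|^N=e^{O(N)}$.

The Dirichlet determinant is the leading coefficient of the degree $N$ polynomial $\lambda\mapsto\det(K+v+\lambda\delta_0)$. Chebyshev's extremal property gives
$$D'(v)\le(2/m(\mu))^N\max_{0\le j\le N}D(v+\lambda_j\delta_0),\qquad\lambda_j=a^{-1}\cos(\pi j/N).$$
Apply (6), in the units of Section 2.4, to these $N+1$ potentials. The added vector $b$ contributes $O(1)$ to the linear term and satisfies $b\cdot\Gamma b\le\tau$. For any $\varepsilon\in(0,1)$, therefore,
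$$(h+b)\cdot\Gamma(h+b)\le(1+\varepsilon)\,h\cdot\Gamma h+(1+1/\varepsilon)\tau .$$
So (6) holds for $D'$ with $(1+\varepsilon)\Gamma$ in place of $\Gamma$ and an extra error $O(N/\varepsilon)$. With $\varepsilon=L^{-1/2}$, all changes to the exponents are $o(NL)$, and Section 3 applies unchanged.

## Appendix C. Failure of (3) at the band centre for $q>2$

Take a lattice with $d\ge1$ and $L$ divisible by $4$, and let $c=1$, $\nu=-2dt$, $q>2$. Identity (8), a shift of $\xi$ and Hölder's inequality give, for real $v$,
$$\tilde Y_q^{1/q}\ge\Big|\frac{\det(A+v)}{\det(A+\mu)}\Big|^Ne^{-N|v-\nu|^2/(2(q-1))}.$$
Choose $v_x=\nu+(-1)^{x_1+\dots+x_d}\,b$ with $b$ real. The alternating sign anticommutes with $A+\nu$, so
$$\frac1{qNM}\log\tilde Y_q\ge\frac12\int_k\log\frac{(\epsilon_k+\nu)^2+b^2}{(\epsilon_k+\mu)^2}-\frac{b^2}{2(q-1)}.$$
Since the spectrum of $A+\nu$ is symmetric, the maximum in (3), divided by $q$, equals
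$$\frac12\int_k\log\frac{|(\epsilon_k+\nu)^2-(w-\nu)^2|}{(\epsilon_k+\mu)^2}-\frac{y^2}2-\frac{(p-\nu)^2}{2(q-1)},$$
where $w$ corresponds to the maximiser.

For $b=|w-\nu|$ the first expression is strictly larger. If $p\ne\nu$, this comes from the logarithms. If $p=\nu$, then $y>0$ because $\theta(\nu)=\infty$, and it comes from $q-1>1$. Thus an alternating profile beats every constant one, and (3) fails.
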